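# Randomized Kriging Believer Pays for Little More Than Its First Batch

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximization of a costly black-box function when $Q$ noisy evaluations can run at once. Randomized kriging believer (RKB) parallelizes a sequential Bayesian optimization algorithm by filling in the pending outputs with a posterior draw. Its known Bayesian cumulative regret bound after $T$ queries exceeds the sequential bound $B_T$ by a term of order at least $\sqrt{QT}$. For batches of size $Q$, we prove that the unmodified method, with the same class of base algorithms, has regret at most
$$Q\,\mathbb E[\max f]+B_T+\tilde O\big(\min\{\sqrt Q\,\gamma_T,\ \sqrt{T\gamma_T}\}\big),$$
where $\gamma_T$ is the maximum information gain. The first term is exactly what every algorithm loses in the first batch. The bound $Q\,\mathbb E[\max f]+\tilde O(\sqrt{T\gamma_T})$ also holds for asynchronous schedules with unbounded, input-independent delays. A lower bound shows that the remainder, including its logarithmic factors, is attained up to a constant. For Matérn kernels with $\nu>2$, we sharpen the bound to $(1+o(1))Q\,\mathbb E[\max f]+\tilde O(\sqrt T)$ for standard base algorithms.

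## 1 Introduction

Bayesian optimization (BO) searches for the maximum $f^*$ of a costly function $f$ by fitting a Gaussian process (GP) to past evaluations and querying where an acquisition function is largest. With $Q$ workers, a query must be chosen while up to $Q-1$ earlier ones are still running. A popular remedy is to invent the missing outputs and proceed as in the sequential case. Kriging believer (Ginsbourger et al., 2010) uses the posterior mean for this purpose.

Sugiura, Takeuchi and Takeno (2026) use a posterior draw instead. For this randomized kriging believer (RKB), they bound the Bayesian cumulative regret (BCR) by
$$B_T+\tilde O\big(\sqrt{QT\bar\gamma_{T/Q}}\big).\tag{1}$$
Here $B_T=\tilde O(\sqrt{T\gamma_T})$ is the bound for the sequential base algorithm, and $\bar\gamma$ is a concave majorant of the maximum information gain $\gamma$. The second term is the rate that $Q$ workers would achieve without sharing any data. They leave two questions open: whether the factor $\sqrt Q$ can be removed without an initial phase of uncertainty sampling, and whether the recent $\tilde O(\sqrt T)$ sequential rates carry over.

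This paper answers both questions without changing the algorithm. It makes three contributions.

1. For every kernel and every base algorithm covered by (1), we bound the BCR by the cost of the first $Q$ queries, plus $B_T$, plus a remainder (Theorems 1 and 2). Both leading terms have coefficient one. The remainder is $\tilde O(\sqrt{T\gamma_T})$ for every fixed schedule, and it is also $\tilde O(\sqrt Q\gamma_T)$ for batches.
2. For smooth Matérn kernels, we reduce the bound to $(1+o(1))Q\,\mathbb E f^*+\tilde O(\sqrt T)$ for a class of base algorithms that contains UCB, PIMS and Thompson sampling (Theorem 3).
3. We construct instances on which Theorem 1 is tight up to a universal constant. They show that a bound $O(Q\,\mathbb Ef^*+B_T)$ with no logarithmic loss is false in this generality (Theorem 4).

The table compares the bounds for batches of size $Q$.

| | Gaussian kernel | Matérn-$\nu$ kernel, $\nu>2$ |
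|---|---|---|
| Sugiura et al. (2026) | $\tilde O(\sqrt{QT})$ | $\tilde O\big(Q^{\frac{\nu}{2\nu+d}}T^{\frac{\nu+d}{2\nu+d}}\big)$ |
| Theorem 2 | $Q\,\mathbb Ef^*+B_T+\tilde O(\sqrt Q)$ | $Q\,\mathbb Ef^*+\tilde O\big(T^{\frac{\nu+d}{2\nu+d}}\big)$ |
| Theorem 3 | $(1+o(1))Q\,\mathbb Ef^*+\tilde O(\sqrt T)$ | $(1+o(1))Q\,\mathbb Ef^*+\tilde O(\sqrt T)$ |
| Every algorithm | $\ge Q\,\mathbb Ef^*$ | $\ge Q\,\mathbb Ef^*$ |

### 1.1 Related work

**Parallel BO under a GP prior.** Imputing pending outputs goes back to Ginsbourger et al. (2010) and Snoek et al. (2012). The cumulative regret bounds of Desautels et al. (2014), Kandasamy et al. (2018) and Nava et al. (2022) carry a multiplicative factor that grows with $Q$. Desautels et al. remove it by an initial phase of uncertainty sampling. We use their measure of the information held by the pending evaluations.

**Additive costs of delay.** Additive delay penalties are classical for finite-armed bandits (Joulani et al., 2013). For functions in a reproducing kernel Hilbert space, Vakili et al. (2023) obtain $\tilde O(\sqrt{T\gamma_T})$ plus a term of the order of the mean delay, using a purpose-built elimination algorithm.

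The closest result to ours is that of Takeno and Iwazaki (2026b), also in the frequentist setting. They analyze batched Thompson sampling without an initial phase. Their additive term is $\max\{t:t\le 6Q\gamma_t+Q\}$, which is $O(Q\log^{d+1}Q)$ for Gaussian kernels and $\tilde O(Q^{1+d/(2\nu)})$ for Matérn kernels. Like Chan et al. (2021) for linear bandits, they isolate about $Q\gamma_T$ rounds in which the pending data matter and charge each a constant. We borrow this splitting, but show that under a GP prior these rounds cost only $\tilde O(\sqrt Q\gamma_T)$ in total after the first batch.

**Rates beyond the information gain.** For sequential BO, Iwazaki (2025) and Takeno and Iwazaki (2026a) prove $\tilde O(\sqrt T)$ regret with high probability. Zheng (2026) proves it in expectation for UCB-type rules by bounding the expected number of near-optimal cells. Appendix C gives a short version of this localization idea, with worse logarithmic factors. What is new in Theorem 3 is the parallel statement.

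**Gaussian maxima.** Our main tool bounds the selection bias of a near-maximizer. Russo and Zou (2015) bound selection bias by mutual information, whereas we need a bound in terms of simple regret. Lemma A.1 is a form of the anti-concentration arguments of Nazarov (2003) and Chernozhukov et al. (2015). Vijaykumar (2026) gives a related scale-free density bound.

## 2 Preliminaries

### 2.1 Problem statement

We maximize $f:\mathcal X\to\mathbb R$ with queries $x_1,\dots,x_T$. Write $[t]=\{1,\dots,t\}$, which is empty for $t\le0$. When $x_t$ is chosen, the outputs indexed by $\mathcal N_{t-1}\subset[t-1]$ are available, and $\mathcal N_{t-1}\subset\mathcal N_t$. The number of workers and the maximal lag are
$$Q=\max_{t\le T}\,(t-|\mathcal N_{t-1}|),\qquad \tau=\min\{j\ge1:[t-j]\subset\mathcal N_{t-1}\text{ for all }t\le T\}.$$
We have $Q\le\tau\le T$. For synchronous batches, and whenever results return in order, $\tau=Q$.

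We take the schedule $(\mathcal N_t)$ to be non-random. By conditioning, this covers random evaluation times that are independent of everything else. Remark B.4 treats input-dependent times.

### 2.2 Gaussian process regression

We keep the two assumptions of Sugiura et al. (2026).

**Assumption 2.1.** $\mathcal X\subset[0,r_0]^d$ and $f\sim\mathcal{GP}(0,k)$ with $k(x,x)\le1$. The outputs are $y_t=f(x_t)+\varepsilon_t$, with independent noises $\varepsilon_t\sim N(0,\sigma_{\rm noise}^2)$ and $\sigma_{\rm noise}>0$.

**Assumption 2.2** (for continuous domains). $\mathcal X$ is compact and convex, and there are $a_0\ge1$ and $b_0>0$ with $\Pr(\sup_x|\partial_jf(x)|>u)\le a_0e^{-u^2/b_0^2}$ for all $u\ge0$ and $j\in[d]$.

Under Assumption 2.2, put $L=b_0(\sqrt{\log(a_0d)}+\sqrt\pi/2)$.

Let $\mathcal D_S=\{(x_i,y_i)\}_{i\in S}$ and $\mathcal D_t=\mathcal D_{[t]}$. The posterior mean and standard deviation given a data set $\mathcal D$ are $\mu(\cdot;\mathcal D)$ and $\sigma(\cdot;\mathcal D)$. For $\mathcal D=\mathcal D_S$ we write $\mu_S$ and $\sigma_S$. The function $\sigma_S$ depends only on the inputs, and it decreases as $S$ grows.

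### 2.3 Acquisition functions for BO

A base algorithm $\mathcal A$ maps a data set $\mathcal D$ and a fresh random seed to a point $\mathcal A(\mathcal D)$. We use three examples, where $g\sim p(f\mid\mathcal D)$ and $\mathcal D$ has size $t-1$.

- UCB (Srinivas et al., 2010) maximizes $\mu+\beta_t^{1/2}\sigma$.
- Thompson sampling (TS; Russo and Van Roy, 2014) maximizes $g$.
- PIMS (Takeno et al., 2024) minimizes $(\max g-\mu)/\sigma$.

### 2.4 Bayesian regret and maximum information gain

The cumulative and simple regrets are
$$\mathrm{BCR}_T=\mathbb E\sum_{t=1}^T\big(f^*-f(x_t)\big),\qquad\mathrm{BSR}_T=\mathbb E\big[f^*-\max_x\mu_{[T]}(x)\big].$$
Let $I_S=\frac12\log\det(\mathrm{Id}+\sigma_{\rm noise}^{-2}K_S)$, where $K_S$ is the kernel matrix of $(x_i)_{i\in S}$. It increases with $S$. The maximum information gain $\gamma_T$ is the supremum of $I_{[T]}$ over all inputs. It is $\tilde O(1)$ for Gaussian kernels and $\tilde O(T^{d/(2\nu+d)})$ for Matérn kernels (Srinivas et al., 2010; Iwazaki, 2025).

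Put $C_1=2/\log(1+\sigma_{\rm noise}^{-2})$. Lemmas 5.3 and 5.4 of Srinivas et al. (2010) give, for all inputs and all $S\subset[T]$,
$$\sum_{i\in S}\sigma^2_{S\cap[i-1]}(x_i)\le C_1\gamma_T.\tag{2}$$

## 3 Randomized kriging believer

In round $t$, RKB performs three steps.

1. Draw a fresh $g_t\sim p(f\mid\mathcal D_{\mathcal N_{t-1}})$.
2. For each pending $i\in[t-1]\setminus\mathcal N_{t-1}$, replace $y_i$ by $g_t(x_i)$ plus fresh $N(0,\sigma_{\rm noise}^2)$ noise. Call the completed data set $\mathcal D^{\rm RKB}_{t-1}$.
3. Query $x_t=\mathcal A(\mathcal D^{\rm RKB}_{t-1})$.

Let $\mathcal F_t$ be generated by $x_1,\dots,x_{t-1}$ and $(y_i)_{i\in\mathcal N_{t-1}}$. These $\sigma$-fields increase with $t$. Each query depends only on available information and fresh randomness, so the selection probabilities cancel in Bayes' formula. Hence, given $\mathcal F_t$, the function $f$ follows $p(f\mid\mathcal D_{\mathcal N_{t-1}})$, and the pending noises keep their prior law and are independent of $f$. Likewise, given $\mathcal D_{t-1}$, the function $f$ follows $p(f\mid\mathcal D_{t-1})$.

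For the analysis we introduce the *shadow query* $z_t=\mathcal A(\mathcal D_{t-1})$, computed with its own seed. It is what $\mathcal A$ would choose if it saw the true pending outputs. As Sugiura et al. observed, $\mathcal D_{t-1}^{\rm RKB}$ and $\mathcal D_{t-1}$ have the same conditional law. Therefore
$$\text{given }\mathcal F_t,\ \ x_t\text{ is independent of }f\text{ and has the same law as }z_t.\tag{3}$$

## 4 Regret analysis

### 4.1 Conditions on the base algorithm

**Condition 1.** For each $t$ there are $\zeta_t,\xi_t\ge0$ and a function $V_t\ge0$ with the following two properties. For every data set $\mathcal D$ of size $t-1$, the point $z=\mathcal A(\mathcal D)$ satisfies
$$\mathbb E[f^*-f(z)\mid\mathcal D]\le\sqrt{\zeta_t\,\mathbb E[\sigma^2(z;\mathcal D)\mid\mathcal D]}+V_t(\mathcal D).\tag{4}$$
Moreover, $\mathbb EV_t(\mathcal D_{t-1})\le\xi_t$ for data collected by any policy.

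Sugiura et al. assume that the left side of (4) is at most $\mathbb E[u_t\sigma(z;\mathcal D)+v_t\mid\mathcal D]$, with $\mathbb Eu_t^2\le\zeta_t$ and $\mathbb Ev_t\le\xi_t$ for every $\mathcal D$. By Cauchy–Schwarz, their condition (with $\xi_t\ge0$) implies ours with $V_t\equiv\xi_t$. They list UCB, randomized UCB, PIMS, EIMS and TS as examples. Only Theorem 3 needs more.

**Condition 2.** Condition 1 holds with $\sqrt{\zeta_t}\,\mathbb E[\sigma(z;\mathcal D)\mid\mathcal D]$ in place of the square root in (4).

Appendix E verifies Condition 2 for UCB, TS and PIMS. We write
$$\zeta=\max_{t\le T}\zeta_t,\qquad\Xi=\sum_{t\le T}\xi_t,\qquad B_T=\sqrt{C_1\gamma_T\textstyle\sum_{t\le T}\zeta_t}+\Xi.$$
This $B_T$ is the one in (1). The notation $\tilde O$ hides powers of $\log T$ and constants that do not depend on $T$ or the schedule. When using it we assume that $\zeta$ and $\Xi$ are polylogarithmic in $T$, as in all the examples.

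### 4.2 Regret bounds

Define
$$M=\min\{T,(\tau-1)\gamma_T\},\qquad\mathcal R_T=26\Lambda\big(\sqrt\zeta+\sqrt\Lambda\big)\sqrt{C_1M\gamma_T}+6\Lambda^2\Xi+45\Lambda^{3/2},$$
where the logarithmic factor $\Lambda$ is specified in each theorem.

**Theorem 1 (finite input domains).** *Suppose that Assumption 2.1 and Condition 1 hold and that $|\mathcal X|<\infty$. Let $\Lambda=4+2\log(|\mathcal X|T)$. Then RKB satisfies*
$$\mathrm{BCR}_T\le\mathrm{BCR}_Q+B_T+\mathcal R_T.\tag{5}$$

**Theorem 2 (continuous input domains).** *Suppose that Assumptions 2.1 and 2.2 and Condition 1 hold. Then RKB satisfies (5) with $\Lambda=4+2\log T+2d\log\lceil dr_0LT\rceil$.*

Both theorems are proved in Appendix B. Unlike the continuous-domain version of (1), Theorem 2 is not restricted to particular kernels.

By the symmetry of the prior, $\mathrm{BCR}_Q\le Q\,\mathbb E[\max f-\min f]=2Q\,\mathbb Ef^*$ for every schedule. Usually all workers start before any result returns, so that $\mathcal N_{Q-1}=\emptyset$; the abstract and Section 1 refer to this case. The first $Q$ queries of any algorithm are then independent of $f$, which gives
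$$\mathrm{BCR}_T\ge\mathrm{BCR}_Q=Q\,\mathbb Ef^*\quad\text{for every algorithm.}$$
The bound (5) has three consequences.

- Since $M\le T$, the regret after the first $Q$ queries is $\tilde O(\sqrt{T\gamma_T})$, regardless of $Q$ and of the delays.
- If $Q\,\mathbb Ef^*$ dominates this quantity, RKB has the optimal BCR up to a factor $1+o(1)$. An example is a fixed number of batches with $Q\to\infty$, under a Gaussian or Matérn kernel.
- For batches, $\mathcal R_T=\tilde O(\sqrt Q\gamma_T)$. For a Gaussian kernel, the excess over $B_T$ thus falls from $\tilde O(\sqrt{QT})$ to $Q\,\mathbb Ef^*+\tilde O(\sqrt Q)$.

The proof rests on the following inequality.

**Lemma 4.1 (selection bias).** *Let $g$ be a Gaussian vector indexed by a finite set $\mathcal Y$, with mean $\mu$ and variances at most one. Let $z$ be a random element of $\mathcal Y$ that may depend on $g$ in any way. For every $\Lambda\ge4$,*
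$$\mathbb E[g(z)-\mu(z)]\le2\Lambda\,\mathbb E[\max g-g(z)]+12\Lambda\,(\mathbb E\max g-\max\mu)+|\mathcal Y|e^{-\Lambda/2}.$$

By (3), the cost of playing $x_t$ instead of $z_t$ is exactly the selection bias of $z_t$. The proof of (1) bounds it by a posterior standard deviation, which stays large for a whole batch when a new region is entered. Lemma 4.1 bounds it instead by the regret of $z_t$ and the simple regret $s_t$ of the completed data.

The advantage is that $s_t$ is a supermartingale. At most $M$ rounds have much information pending, and the $j$-th such round after the first $Q$ is a stopping time no earlier than $Q+j$. Optional stopping then bounds their total cost by $\tilde O(\sum_{j\le M}\sqrt{\gamma_T/j})=\tilde O(\sqrt{M\gamma_T})$.

Lemma 4.1 does not involve $\gamma_T$, so it can also be combined with localization.

**Theorem 3 (smooth stationary kernels).** *Suppose that Assumptions 2.1 and 2.2 and Condition 2 hold, and that $k$ is a Gaussian kernel or a Matérn-$\nu$ kernel with $\nu>2$, normalized by $k(x,x)=1$. For every schedule and every $\eta\in(0,1]$, RKB satisfies*
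$$\mathrm{BCR}_T\le(1+\eta)\,\mathrm{BCR}_Q+\eta^{-d/2}\,\tilde O(\sqrt T).$$

The proof is in Appendix C. Taking $\eta=1/\log(eT)$ gives the entry in the table. Lower bounds of order $\sqrt T$ are known for sequential algorithms in dimension one (Scarlett, 2018) and for Gaussian kernels on a cube (Zheng, 2026). In those settings the rate $Q+\sqrt T$ is therefore optimal up to logarithmic factors.

Since $\mathbb Ef(x_t)=\mathbb E\mu_{[T]}(x_t)$ for $t\le T$, we also have
$$\mathrm{BSR}_T\le\mathrm{BCR}_T/T=\tilde O(T^{-1/2}+Q/T).$$
For Matérn kernels, this improves the bound $B_T/T$ of Sugiura et al. whenever $Q$ is polynomially smaller than $T^{(\nu+d)/(2\nu+d)}$.

### 4.3 Tightness

When $M=T$, the remainder $\mathcal R_T$ exceeds $B_T$ by a logarithmic factor. This factor is necessary.

**Theorem 4 (lower bound).** *There is a universal $c>0$ such that the following holds for every integer $m\ge1$ and all sufficiently large $n$. There are an instance of Assumption 2.1 with $|\mathcal X|=2mn$, a schedule of $m$ equal synchronous batches, and a base algorithm satisfying Condition 1 with $V_t\equiv0$, $\xi_t=0$ and $\zeta_t\equiv\zeta\ge\Lambda$, for which RKB has*
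$$\mathrm{BCR}_T\ge\frac m2\,Q\,\mathbb Ef^*\qquad\text{and}\qquad\mathrm{BCR}_T\ge\frac c{\sqrt m}\,\Lambda B_T .$$

The proof is in Appendix D. The base algorithm also satisfies the condition of Sugiura et al., with $u_t$ proportional to $\sigma(z;\mathcal D)$ and $v_t=0$.

On these instances $\mathcal R_T=O(\Lambda B_T)$. For $m=4$ and large $n$, we get $\mathrm{BCR}_T-\mathrm{BCR}_Q-B_T\ge\frac12\mathrm{BCR}_T-B_T=\Omega(\mathcal R_T)$. Taking $m\ge4A$ also rules out any bound $A\,Q\,\mathbb Ef^*+o(\Lambda)B_T$ with a constant $A$.

## 5 Conclusion

RKB needs no initial exploration to avoid the factor $\sqrt Q$. Its regret is at most the unavoidable cost of the first batch, plus the sequential bound, plus a remainder that exceeds the sequential rate by at most logarithmic factors.

Three questions remain open. Theorem 4 uses an artificial base algorithm, so UCB or PIMS may have a smaller remainder. It also concerns a bounded number of batches, and we do not know whether $\sqrt Q\gamma_T$ is the right remainder when $T\gg Q\gamma_T$. Finally, our proofs do not cover delays that are both unbounded and input-dependent.

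## A Proof of Lemma 4.1

Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail. We use the standard Mills ratio bounds $y\le\phi(y)/\bar\Phi(y)\le1+y$ for $y\ge0$.

**Lemma A.1.** *Let $W_1,\dots,W_p$ be jointly Gaussian, each standard normal. Let $b\ge2$ and $c_1,\dots,c_p\in[0,b]$. Then*
$$\Pr(\exists i:W_i>c_i)\le5.1\,\Pr(\exists i:W_i>c_i+1/b).$$

*Proof.* Let $i^*$ be the smallest index maximizing $W_i-c_i$. Fix $i$ and write $W_j=\rho_jW_i+U_j$, where $\rho_j\le1$ and the vector $U$ is independent of $W_i$. For fixed $U$, each difference $(W_i-c_i)-(W_j-c_j)$ is nondecreasing in $W_i$. Hence $\Pr(i^*=i\mid W_i=w)$ is nondecreasing in $w$, and so
$$\frac{\Pr(i^*=i,\ W_i>c_i)}{\bar\Phi(c_i)}\le\frac{\Pr(i^*=i,\ W_i>c_i+1/b)}{\bar\Phi(c_i+1/b)}.$$
Moreover,
$$\log\frac{\bar\Phi(c_i)}{\bar\Phi(c_i+1/b)}\le\int_{c_i}^{c_i+1/b}(1+y)\,dy\le1+\frac1b+\frac1{2b^2}\le\frac{13}8<\log5.1.$$
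For $h\in\{0,1/b\}$, the events $\{i^*=i,\ W_i>c_i+h\}$ partition $\{\exists i:W_i>c_i+h\}$. Summing over $i$ finishes the proof. ∎

**Proof of Lemma 4.1.** Put $b=\sqrt\Lambda$, $\kappa=1+2\Lambda$ and $\theta=1-1/\kappa\ge8/9$. Let $\hat x$ maximize $\mu$, and define
$$\Delta_x=\mu(\hat x)-\mu(x),\quad Z_x=g(x)-g(\hat x)+\Delta_x,\quad R=\max g-g(z),\quad G=\max g-g(\hat x).$$
Then $\mathbb EG=\mathbb E\max g-\max\mu$, and
$$\mathbb E[g(z)-\mu(z)]=\mathbb EG-\mathbb ER+\mathbb E\Delta_z.\tag{6}$$

Each $Z_x$ is a centered Gaussian with standard deviation $v_x\le2$. If $v_x=0$, then $Z_x\le\theta\Delta_x$ almost surely. For the other points, set $W_x=Z_x/v_x$ and $c_x=\theta\Delta_x/v_x$.

We have $R\ge g(\hat x)-g(z)=\Delta_z-Z_z$. Thus $Z_z\le\theta\Delta_z$ implies $\Delta_z\le\kappa R$. With an empty maximum read as zero, it follows that
$$\Delta_z\le\kappa R+\underbrace{\max_{x:\,c_x\le b}\Delta_x\mathbb 1\{W_x>c_x\}}_{A_1}+\underbrace{\sum_{x:\,c_x>b}\Delta_x\mathbb 1\{W_x>c_x\}}_{A_2}.$$
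Each term of $A_2$ has expectation $(v_x/\theta)\,c_x\bar\Phi(c_x)\le\frac94\phi(b)\le e^{-\Lambda/2}$.

For $A_1$, fix $u>0$ and let $\mathcal Y_u=\{x:v_x>0,\ c_x\le b,\ \Delta_x>u\}$. Suppose that $W_x>c_x+1/b$ for some $x\in\mathcal Y_u$. Since $1/b\ge c_x/\Lambda$, we get
$$Z_x>\theta(1+1/\Lambda)\Delta_x=(1+1/\kappa)\Delta_x,$$
and hence $G\ge Z_x-\Delta_x>u/\kappa$. Lemma A.1 on $\mathcal Y_u$ therefore gives $\Pr(A_1>u)\le5.1\Pr(\kappa G>u)$. Integrating over $u$ yields $\mathbb EA_1\le5.1\kappa\,\mathbb EG$.

Substitute these bounds in (6), and use $\kappa-1=2\Lambda$ and $1+5.1\kappa\le12\Lambda$. ∎

## B Proof of Theorems 1 and 2

**Discretization.** For each $\delta\in(0,1]$ there are a set $\mathcal Y\subset\mathcal X$ of at most $n_\delta$ points and a map $\pi:\mathcal X\to\mathcal Y$ such that
$$\omega:=\sup_x|f(x)-f(\pi(x))|\quad\text{satisfies}\quad\mathbb E\omega\le\delta.$$
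For finite $\mathcal X$, take the identity and $n_\delta=|\mathcal X|$.

Under Assumption 2.2, split $[0,r_0]^d$ into $n_\delta=\lceil dr_0L/\delta\rceil^d$ equal cubes. Choose a point of $\mathcal X$ in each cube that meets $\mathcal X$, so that $\|x-\pi(x)\|_1\le\delta/L$. The claim follows from the convexity of $\mathcal X$ and
$$\mathbb E\max_j\sup_x|\partial_jf(x)|\le\int_0^\infty\min\{1,a_0de^{-u^2/b_0^2}\}\,du\le L.$$

Put $\lambda_\delta=4+2\log(n_\delta/\delta)$. In both theorems $\Lambda=\lambda_{1/T}$, and therefore
$$\sum_{j\le T}1/j\le1+\log T\le\Lambda/2-1.\tag{7}$$

**Three regrets.** Define the nonnegative variables
$$r_t=\mathbb E[f^*-f(x_t)\mid\mathcal F_t],\quad a_t=\mathbb E[f^*-f(z_t)\mid\mathcal F_t],\quad s_t=\mathbb E[f^*\mid\mathcal F_t]-\max_x\mu_{\mathcal N_{t-1}}(x).$$
By (3), $\mathbb E[f(x_t)\mid\mathcal F_t]=\mathbb E[\mu_{\mathcal N_{t-1}}(z_t)\mid\mathcal F_t]$. Also, $z_t$ is independent of $f$ given $\mathcal D_{t-1}$. Hence
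$$r_t-a_t=\mathbb E\big[(f-\mu_{\mathcal N_{t-1}})(z_t)\mid\mathcal F_t\big]=\mathbb E\big[(\mu_{[t-1]}-\mu_{\mathcal N_{t-1}})(z_t)\mid\mathcal F_t\big].\tag{8}$$

The function $\sigma_{[t-1]}$ is $\mathcal F_t$-measurable. So Condition 1, Jensen's inequality and (3) give
$$a_t\le\sqrt{\zeta_t}\,\bar\sigma_t+\mathbb E[V_t(\mathcal D_{t-1})\mid\mathcal F_t],\qquad\bar\sigma_t^2:=\mathbb E[\sigma_{[t-1]}^2(x_t)\mid\mathcal F_t].$$
By (2), $\mathbb E\sum_{t\le T}\bar\sigma_t^2\le C_1\gamma_T$. Let $\mathcal T\subset[T]$ be any random set with $|\mathcal T|\le m$ surely. Cauchy–Schwarz and Jensen's inequality yield
$$\sum_{t\le T}\mathbb Ea_t\le B_T,\qquad\mathbb E\sum_{t\in\mathcal T}a_t\le\sqrt{\zeta C_1m\gamma_T}+\Xi.\tag{9}$$
The first inequality in (9) is due to Sugiura et al.

**Lemma B.1.** *Let $(W,w)$ be one of the following pairs:*

- *$(f-\mu_S,\ \sigma_S)$ with $S=\mathcal N_{t-1}$ or $S=[t-1]$;*
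- *$\big(\mu_{[t-1]}-\mu_{\mathcal N_{t-1}},\ (\sigma^2_{\mathcal N_{t-1}}-\sigma^2_{[t-1]})^{1/2}\big)$.*

*Then $\mathbb E\sup_x\big(W(x)-\sqrt{\lambda_\delta}\,w(x)\big)_+\le3\delta\sqrt{\lambda_\delta}$. The case $S=[t-1]$ holds for data collected by any policy.*

*Proof.* Condition on $\mathcal D_{t-1}$ in the case $S=[t-1]$, and on $\mathcal F_t$ otherwise. Then $W$ is a centered GP with standard deviation $w$, and its covariance is dominated by $k$. Thus $w\le1$, and
$$|w(x)-w(\pi(x))|\le\|f(x)-f(\pi(x))\|_{L^2}\le1.3\,\mathbb E|f(x)-f(\pi(x))|\le1.3\,\delta.$$
Since $W$ is a difference of two conditional expectations of $f$, Jensen's inequality gives $\mathbb E\sup_x|W(x)-W(\pi(x))|\le2\delta$. On the grid,
$$\sum_{x\in\mathcal Y}\mathbb E\big(W(x)-\sqrt{\lambda_\delta}\,w(x)\big)_+\le n_\delta\,\phi(\sqrt{\lambda_\delta})\le\delta.$$
The total is $(3+1.3\sqrt{\lambda_\delta})\delta\le3\delta\sqrt{\lambda_\delta}$, because $\lambda_\delta\ge4$. ∎

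**Lemma B.2.** *For $t\le T$, we have $r_t-a_t\le2\Lambda a_t+12\Lambda s_t+e_t$, where $e_t\ge0$ and $\mathbb Ee_t\le15\Lambda/T$.*

*Proof.* Take $\delta=1/T$ and put $\omega_t=\mathbb E[\omega\mid\mathcal F_t]$. Then $|\mu_{\mathcal N_{t-1}}(x)-\mu_{\mathcal N_{t-1}}(\pi(x))|\le\omega_t$ for all $x$. Conditionally on $\mathcal F_t$, apply Lemma 4.1 to the restriction of $f$ to $\mathcal Y$ and the point $\pi(z_t)$. With (8), this gives
$$r_t-a_t-2\omega_t\le2\Lambda(a_t+\omega_t)+12\Lambda(s_t+\omega_t)+1/T.$$
Set $e_t=(14\Lambda+2)\omega_t+1/T$. ∎

**Lemma B.3.** *The sequence $(s_t)$ is an $(\mathcal F_t)$-supermartingale. If $t\le T$ and $S=\mathcal N_{t-1}$ is nonempty, then*
$$\mathbb Es_t\le\frac1{|S|}\sum_{i\in S}\mathbb E\big[a_i+\sqrt\Lambda\,\sigma_{S\cap[i-1]}(x_i)\big]+\frac{3\sqrt\Lambda}T.$$

*Proof.* The process $\mathbb E[f^*\mid\mathcal F_t]$ is a martingale, and $\max_x\mathbb E[f(x)\mid\mathcal F_t]$ is a submartingale. This proves the first claim.

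Fix $i\in S$. Since $\max\mu_S\ge\mu_S(z_i)$, Lemma B.1 gives
$$\mathbb Es_t\le\mathbb Ea_i+\mathbb E[f(z_i)-\mu_S(z_i)]\le\mathbb Ea_i+\sqrt\Lambda\,\mathbb E\sigma_S(z_i)+3\sqrt\Lambda/T.$$
We have $\sigma_S\le\sigma_{S\cap[i-1]}$. The latter function is $\mathcal F_i$-measurable because $S$ is non-random. So (3) gives $\mathbb E\sigma_S(z_i)\le\mathbb E\sigma_{S\cap[i-1]}(x_i)$. Now average over $i\in S$. ∎

**Proof of Theorems 1 and 2.** By (9), it suffices to show that $\sum_{t=Q+1}^T\mathbb E[r_t-a_t]\le\mathcal R_T$. Put $U=\sqrt{C_1M\gamma_T}$.

The pending information $J_t=I_{[t-1]}-I_{\mathcal N_{t-1}}\ge0$ is $\mathcal F_t$-measurable. By telescoping,
$$\sum_{t\le T}J_t\le\sum_{t\le T}\big(I_{[t-1]}-I_{[t-\tau]}\big)\le(\tau-1)\gamma_T.$$
Hence $\sum_{t\le T}\min\{J_t,1\}\le M$ surely. Call a round $t\in\{Q+1,\dots,T\}$ *light* if $J_t\le1$, and *heavy* otherwise.

*Light rounds.* We use the inequality $\sigma^2_{\mathcal N_{t-1}}\le e^{2J_t}\sigma^2_{[t-1]}$ of Desautels et al. (2014). It holds because $\frac12\log(\sigma^2_{\mathcal N_{t-1}}(x)/\sigma^2_{[t-1]}(x))$ is the conditional information that the pending outputs carry about $f(x)$, while $J_t$ is the information they carry about all of $f$. In a light round it gives
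$$\sigma^2_{\mathcal N_{t-1}}-\sigma^2_{[t-1]}\le(e^{2J_t}-1)\sigma^2_{[t-1]}\le7J_t\,\sigma^2_{[t-1]}.$$
Apply the last expression in (8), then Lemma B.1, then (3). We obtain
$$\mathbb E\sum_{t\text{ light}}(r_t-a_t)\le\sqrt{7\Lambda}\;\mathbb E\sum_{t\text{ light}}\sqrt{J_t}\,\sigma_{[t-1]}(x_t)+3\sqrt\Lambda\le\sqrt{7\Lambda}\,U+3\sqrt\Lambda,\tag{10}$$
where the last step uses Cauchy–Schwarz and (2).

*Heavy rounds.* There are at most $m=\min\{\lfloor M\rfloor,T-Q\}$ of them. By (9),
$$\mathbb E\sum_{t\text{ heavy}}a_t\le\sqrt\zeta\,U+\Xi.\tag{11}$$
For $j\le m$, let $t_j$ be the $j$-th heavy round, or $T$ if there is no such round. It is a stopping time with $Q+j\le t_j\le T$. By optional stopping, $\mathbb Es_{t_j}\le\mathbb Es_{Q+j}$.

Since $|\mathcal N_{Q+j-1}|\ge j$, Lemma B.3 together with (9), (2) and Cauchy–Schwarz gives
$$\mathbb Es_{Q+j}\le(\sqrt\zeta+\sqrt\Lambda)\sqrt{C_1\gamma_T/j}+\Xi/j+3\sqrt\Lambda/T.$$
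Sum over $j\le m$, using $s_t\ge0$, the bound $\sum_{j\le m}j^{-1/2}\le2\sqrt M$, and (7):
$$\mathbb E\sum_{t\text{ heavy}}s_t\le2(\sqrt\zeta+\sqrt\Lambda)U+(\Lambda/2-1)\Xi+3\sqrt\Lambda.\tag{12}$$

*Total.* Apply Lemma B.2 in the heavy rounds and insert (10)–(12). The sum $\sum_{t>Q}\mathbb E[r_t-a_t]$ is at most
$$\big(26\Lambda\sqrt\zeta+24\Lambda^{3/2}+\sqrt{7\Lambda}\big)U+(6\Lambda^2-10\Lambda)\Xi+36\Lambda^{3/2}+15\Lambda+3\sqrt\Lambda.$$
Since $\Lambda\ge4$, this is at most $\mathcal R_T$. ∎

**Remark B.4.** Suppose that the schedule depends on past inputs, completed outputs and independent randomness, and that $[t-\tau]\subset\mathcal N_{t-1}$ surely for a constant $\tau\le T$. Then Theorems 1–3 hold with $\tau$ in place of $Q$. To see this, include the past schedule in all conditioning. Non-randomness was used only in Lemma B.3, where we can now take $S=[t-\tau]$, because $\mathbb E\max\mu_{\mathcal N_{t-1}}\ge\mathbb E\max\mu_{[t-\tau]}$ by Jensen's inequality.

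## C Proof of Theorem 3

Here $C$ denotes constants that depend only on $d$, $r_0$, $k$ and $\sigma_{\rm noise}$, and $\mathbb B(c,\rho)$ is a closed Euclidean ball. Both kernels have a positive spectral density with finite fourth moment. Taylor's formula for $e^{i\langle w,x-c\rangle}$ in the spectral representation gives, for $x,c\in\mathcal X$,
$$C^{-1}\|x-c\|^2\le1-k(x,c)\le C\|x-c\|^2,\tag{13}$$
$$f(x)=\langle\vartheta,(1,x-c)\rangle+e(x),\qquad\mathbb E\|\vartheta\|^2\le C,\qquad\|e(x)\|_{L^2}\le C\|x-c\|^2,\tag{14}$$
where $\vartheta=(f(c),\nabla f(c))$.

**Lemma C.1.** *There is a constant $C_0\ge1$ with the following property. For every $j\ge1$, every $c\in\mathcal X$ and every input sequence, fewer than $16^j$ indices $i$ satisfy both $x_i\in\mathbb B(c,2^{-j})$ and $\sigma_{[i-1]}(x_i)>C_0\sqrt j\,4^{-j}$.*

*Proof.* Treat the inputs as fixed, and take any $N=16^j$ indices with inputs in the ball. Discard all other observations, which can only increase the variances, and relabel these indices $1,\dots,N$. Set
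$$\varphi_i=(1,x_i-c),\qquad\Sigma_i=\mathrm{Id}+\sum_{l<i}\varphi_l\varphi_l^\top,\qquad q_i=\varphi_i^\top\Sigma_i^{-1}\varphi_i\le2.$$
Then
$$\sum_iq_i\le2\sum_i\log(1+q_i)=2\log\det\Sigma_{N+1}\le2(d+1)\log(1+2N).$$
So some $i$ has $q_i\le Cj/N$.

For this $i$, let $v=\Sigma_i^{-1}\varphi_i$ and $\alpha_l=\varphi_l^\top v$ for $l<i$. Direct computation gives $\varphi_i-\sum_l\alpha_l\varphi_l=v$ and $\|v\|^2+\|\alpha\|^2=q_i$. By (14),
$$f(x_i)-\sum_{l<i}\alpha_ly_l=\langle\vartheta,v\rangle+e(x_i)-\sum_{l<i}\alpha_le(x_l)-\sum_{l<i}\alpha_l\varepsilon_l.$$
The posterior standard deviation is at most the $L^2$ error of any linear predictor. Using $\|\alpha\|_1\le\sqrt{Nq_i}$, we get
$$\sigma_{[i-1]}(x_i)\le C\sqrt{q_i}+C4^{-j}\big(1+\sqrt{Nq_i}\big)\le C_0\sqrt j\,4^{-j}.\qquad∎$$

Let $\mathcal C_j$ be a maximal $2^{-j}$-separated subset of $\mathcal X$. The balls $\mathbb B(c,2^{-j})$ with $c\in\mathcal C_j$ cover $\mathcal X$, and $|\mathcal C_j|\le C2^{dj}$. For $A\ge1$, let $K_j(A)$ be the number of these balls that contain a point $x\in\mathcal X$ with $f^*-f(x)\le A4^{-j}$.

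**Lemma C.2.** *For $j\ge1$, we have $\mathbb EK_j(A)\le C(A\sqrt j)^{d/2}$.*

*Proof.* Put $\rho=2^{-j}$ and $h=(2dj)^{-1/2}$. Let $E_c$ be the event that the ball around $c$ is counted, and let $f'=f+hk(c,\cdot)$. On $E_c$, with witness $x$, every maximizer $x'$ of $f'$ satisfies
$$f^*+hk(c,x')\ge f'(x')\ge f'(x)\ge f^*-A\rho^2+hk(c,x).$$
By (13), this forces $\|x'-c\|\le\rho':=C\rho\sqrt{A/h}$.

Let $F_c$ be the set of continuous functions whose maximizers all lie in $\mathbb B(c,\rho')$. The Cameron–Martin formula for the shift $hk(c,\cdot)$ gives
$$\Pr(f\in F_c)=\mathbb E\big[\mathbb 1\{f'\in F_c\}\,e^{-hf(c)-h^2/2}\big]\ge e^{-3/2}\Pr\big(E_c,\ f(c)\le1/h\big)\ge e^{-3/2}\big(\Pr(E_c)-e^{-dj}\big).$$
By a volume comparison, a function belongs to at most $(1+2\rho'/\rho)^d\le C(A/h)^{d/2}$ of the sets $F_c$. Sum over $c\in\mathcal C_j$ and use $|\mathcal C_j|e^{-dj}\le C$. ∎

**Lemma C.3.** *Let $\epsilon\in(0,1]$ and $\ell=\max\{1,\lceil\log_{16}T\rceil\}$. There is a random variable $H$, depending only on $f$, with $\mathbb EH\le C(\ell/\epsilon)^{d/2}\sqrt{\ell T}$, such that for all inputs and all $S\subset[T]$,*
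$$\sum_{i\in S}\sigma_{S\cap[i-1]}(x_i)\le\epsilon\sum_{i\in S}\big(f^*-f(x_i)\big)+H.$$

*Proof.* Write $p_i=\sigma_{S\cap[i-1]}(x_i)$, $\theta_j=C_0\sqrt\ell\,4^{-j}$ and $A=4C_0\sqrt\ell/\epsilon$. Note that $p_i\le1\le\theta_0$.

Indices with $p_i\le\epsilon(f^*-f(x_i))$ are covered by the first term. Indices with $p_i\le\theta_\ell$ contribute at most $T\theta_\ell\le C_0\sqrt{\ell T}$.

Every other index has $\theta_j<p_i\le4\theta_j$ for some $j\in[\ell]$, and then $f^*-f(x_i)\le4\theta_j/\epsilon=A4^{-j}$. By Lemma C.1, applied to the sequence $(x_i)_{i\in S}$, there are at most $16^jK_j(A)$ such indices for each $j$. So we may take
$$H=C_0\sqrt{\ell T}+\sum_{j\le\ell}4\theta_j16^jK_j(A).$$
Lemma C.2 and $4^\ell\le4\sqrt T$ bound its expectation. ∎

**Proof of Theorem 3.** Take $\Lambda$ as in Theorem 2. Put
$$P=6\Lambda^2(\sqrt\zeta+\sqrt\Lambda),\qquad\epsilon=\frac\eta{2P},\qquad\Gamma=\epsilon\,\mathrm{BCR}_T+\mathbb EH.$$
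Condition 2, property (3) and Lemma C.3 give $\sum_{t\le T}\mathbb Ea_t\le\sqrt\zeta\,\Gamma+\Xi$. For $Q<t\le T$, Lemmas B.3 and C.3 then give
$$\mathbb Es_t\le\frac{(\sqrt\zeta+\sqrt\Lambda)\Gamma+\Xi}{t-Q}+\frac{3\sqrt\Lambda}T.$$
Sum Lemma B.2 over $t>Q$. Using (7) and $1+2\Lambda+12\Lambda(\Lambda/2-1)\le6\Lambda^2$, we obtain
$$\mathrm{BCR}_T\le\mathrm{BCR}_Q+P\Gamma+6\Lambda^2\Xi+45\Lambda^{3/2}.$$
The term $P\Gamma$ contains $\frac\eta2\mathrm{BCR}_T$, which is finite and can be moved to the left. Since $(1-\eta/2)^{-1}\le1+\eta\le2$,
$$\mathrm{BCR}_T\le(1+\eta)\mathrm{BCR}_Q+CP(P\ell/\eta)^{d/2}\sqrt{\ell T}+12\Lambda^2\Xi+90\Lambda^{3/2}.$$
The quantities $P$, $\ell$, $\Lambda$ and $\Xi$ are polylogarithmic in $T$. ∎

## D Proof of Theorem 4

The base algorithm will work in a new group of points in each batch. The best point of every group is nearly optimal, so this is harmless with immediate feedback. Under RKB, the point is picked from invented outputs and is no better than a random one. Throughout, $m$ is fixed and $n\to\infty$.

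**The instance.** Let $\mathcal X$ consist of groups $\mathcal X_1,\dots,\mathcal X_m$ of size $n$ and a reserve $\mathcal X_0$ of size $mn$. Set
$$k(x,x')=\mathbb 1\{x=x'\},\quad Q=\Big\lfloor\frac{n\log^2n}{12m}\Big\rfloor,\quad T=mQ,\quad\sigma_{\rm noise}^2=\frac1T,\quad h^2=6\log n,\quad\zeta=4h^2.$$
Then $\Lambda\sim4\log n$, so $\zeta\ge\Lambda$ for large $n$. Each point contributes at most $\frac12\log(1+T^2)$ to the information gain, so $C_1\gamma_T\le2|\mathcal X|=4mn$. Since $T\sim n\log^2n/12$, there is a universal constant $C$ with
$$B_T=\sqrt{C_1\gamma_TT\zeta}\le C\sqrt m\;T/\sqrt{\log n}.\tag{15}$$

**The base algorithm.** Given $\mathcal D$ of size $t-1$, let $j=\lceil t/Q\rceil$ and use the first rule that applies.

- (a) If $t>T$, or $\mathbb E[f^*\mid\mathcal D]>h$, or every reserve point occurs in $\mathcal D$, use TS.
- (b) If some point of $\mathcal X_j$ is absent from $\mathcal D$, return the first such point.
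- (c) Let $x^\circ$ maximize $\mu(\cdot;\mathcal D)$ over $\mathcal X_j$, and let $\Delta(\mathcal D)=\mathbb E[f^*\mid\mathcal D]-\mu(x^\circ;\mathcal D)\ge0$. With probability $p=\min\{1,\Delta^2/h^2\}$, return the first reserve point absent from $\mathcal D$. Otherwise return $x^\circ$.

We check (4) with $V_t=0$. On a finite domain, TS satisfies (4) with $V_t=0$ and $\zeta_t=2+2\log(|\mathcal X|/2)$ (Takeno et al., 2024, proof of Theorem 3.1), which is at most $\zeta$. A point absent from $\mathcal D$ has posterior mean zero and variance one. In case (b), the regret is therefore at most $h\le\sqrt\zeta$. In case (c), the regret is at most $(1-p)\Delta+ph\le2h\sqrt p$, while $\mathbb E[\sigma^2(z;\mathcal D)\mid\mathcal D]\ge p$.

**Group maxima are nearly optimal.** Let $f_j^*=\max_{\mathcal X_j}f$ and $b=\sqrt{\log n}$. We have $\bar\Phi(x+y)\le\bar\Phi(x)e^{-xy}$ for $x,y\ge0$, and $\mathbb E\bar\Phi(f_j^*)=1/(n+1)$. A union bound over the points outside $\mathcal X_j$ gives
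$$\Pr(f^*-f_j^*>y,\ f_j^*\ge b)\le2m\,e^{-by}\qquad(y\ge0).$$
Also $\Pr(f_j^*<b)\le e^{-n\bar\Phi(b)}\le e^{-n^{1/3}}$ for large $n$, and $\mathbb E(f^*-f_j^*)^4\le48|\mathcal X|$. Integrating the tail on $\{f_j^*\ge b\}$ and using Cauchy–Schwarz on its complement gives
$$\mathbb E(f^*-f_j^*)^2\le(4m+o(1))/\log n.\tag{16}$$

**Rule (a) is unlikely to be used.** Recall that $\mathcal D^{\rm RKB}_{t-1}$ and $\mathcal D_{t-1}$ have the same law. By Markov's and Jensen's inequalities,
$$\Pr\big(\mathbb E[f^*\mid\mathcal D_{t-1}]>h\big)\le e^{-h^2}\,\mathbb Ee^{hf^*}\le|\mathcal X|e^{-h^2/2}.$$
So this trigger occurs in some round $t\le T$ with probability at most $T|\mathcal X|n^{-3}=o(1)$.

If it never occurs, rule (a) can be used only after rule (c) has returned all $mn$ reserve points. Let $E_t$ be the event that all of $\mathcal X_j$ occurs among $x_1,\dots,x_{t-1}$. On $E_t$, the posterior variances on $\mathcal X_j$ are at most $1/T$, and hence
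$$\Delta(\mathcal D_{t-1})\le\mathbb E[f^*-f_j^*\mid\mathcal D_{t-1}]+\sqrt{2(\log n)/T}.$$
By (16) and Jensen's inequality, $\mathbb E[\mathbb 1_{E_t}\Delta(\mathcal D_{t-1})^2]\le9m/\log n$ for large $n$. The same bound holds with $\mathcal D^{\rm RKB}_{t-1}$. So the expected number of reserve points returned by (c) is at most
$$\frac{9mT}{h^2\log n}\le\frac{mn}8.$$
By Markov's inequality, rule (a) is used during the run with probability at most $1/8+o(1)\le1/4$.

**The regret.** Let round $t$ lie in batch $j$. Let $O_t$ be the event that neither $x_t$ nor any point of $\mathcal X_j$ occurs in $\mathcal D_{\mathcal N_{t-1}}$. It holds whenever rule (a) is never used, so $\Pr(O_t)\ge3/4$.

The event $O_t$ is determined by $\mathcal F_t$ and $x_t$. On it, $f(x_t)$ has conditional mean zero and $f_j^*$ has its prior law. Since regret is nonnegative,
$$\mathrm{BCR}_T\ge\tfrac34\,T\,\mathbb Ef_1^*.$$
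Both $\mathbb Ef_1^*$ and $\mathbb Ef^*$ are asymptotic to $\sqrt{2\log n}$. This gives the first claim of the theorem. The second follows from (15) and $\Lambda\sim4\log n$. ∎

## E Examples where Condition 2 holds

Assume $k(x,x)=1$. For a data set $\mathcal D$ of size $t-1$, abbreviate $\mu=\mu(\cdot;\mathcal D)$ and $\sigma=\sigma(\cdot;\mathcal D)$. Let $\delta=t^{-2}$ and
$$\Omega_t(\mathcal D)=\mathbb E\Big[\sup_x\big(f(x)-\mu(x)-\sqrt{\lambda_\delta}\,\sigma(x)\big)_+\,\Big|\,\mathcal D\Big].$$
Lemma B.1 gives $\mathbb E\Omega_t(\mathcal D_{t-1})\le3\sqrt{\lambda_\delta}/t^2$. The arguments below follow Russo and Van Roy (2014) and Takeno et al. (2024).

**UCB.** Take $\beta_t=\max\{0,\,2\log(n_\delta t^2/\sqrt{2\pi})\}$. Condition 2 holds with $\zeta_t=\beta_t$ and $V_t=\mathbb E[(f^*-\max(\mu+\beta_t^{1/2}\sigma))_+\mid\mathcal D]$. Discretization gives $\mathbb EV_t\le\delta+n_\delta\phi(\beta_t^{1/2})\le2/t^2$.

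**TS.** The conditional regret equals $\mathbb E[g(z)-\mu(z)\mid\mathcal D]$. Thus Condition 2 holds with $\zeta_t=\lambda_\delta$ and $V_t=\Omega_t$.

**PIMS.** The conditional regret equals $\mathbb E[\max g-\mu(z)\mid\mathcal D]$. If $z'$ maximizes $g$, the definition of $z$ gives
$$\max g-\mu(z)\le\frac{\sigma(z)}{\sigma(z')}\big(g(z')-\mu(z')\big).$$
In feature space, the posterior precision operator has norm at most $1+t/\sigma_{\rm noise}^2$. Hence $(1+t/\sigma_{\rm noise}^2)^{-1}\le\sigma^2\le1$. Condition 2 follows with $\zeta_t=\lambda_\delta$ and $V_t=(1+t/\sigma_{\rm noise}^2)^{1/2}\,\Omega_t$.

In all three cases, $\zeta=O(\log T)$ and $\Xi=O(1)$.
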